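# Trap-Free Trimming for Random Walks on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Expander decomposition algorithms use a trimming step to turn a set that is well connected in the whole graph into one that is well connected on its own. Trimming preserves conductance, but it can leave *traps*: sets that a random walk used to leave quickly and now leaves slowly.

We show that traps can be avoided in every graph and for all sets at once. After losing edges of total weight $k$, one can remove volume $O(k/\lambda)$ so that every remaining set with escape rate at least $\lambda$ keeps that rate up to a factor $O(\log(2/\lambda))$. The algorithm is deterministic, runs in polynomial time, and handles online edge deletions. On a graph with $m$ edges it preserves the log-Sobolev constant up to $O(\log\log m)$ and the uniform mixing time up to $O((\log\log m)^2)$. For weighted graphs, we prove that neither quantity can be preserved up to a constant, and that our log-Sobolev bound is optimal up to a triply logarithmic factor.

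## 1 Introduction

An *expander decomposition* splits a graph into well-connected parts while cutting few edges. Fast algorithms rarely find such a part directly. They first find a *near expander*, a set whose connectivity may depend on edges outside it. The *trimming* step of Saranurak and Wang [17] then removes a small piece so that the rest expands on its own. The same step, applied after edge deletions, is called *pruning*.

Hanauer, Henzinger, Münk, Räcke and Vötsch [8] compute expander decompositions with random walks. Their cut procedure observes that a walk has mixed on a set $B$, possibly by using edges outside $B$. Their analysis converts this into a bound on cuts and passes it to the flow-based trimming step. The information about the walk is lost in the conversion. This suggests a question:

> *Can $B$ be trimmed so that the walk confined to the remainder is everywhere about as fast as the original walk?*

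We measure speed by the *escape rate* of a set $S$, which is the exponential rate at which the probability of staying in $S$ decays. Escape rates of large sets govern the spectral gap. Mixing from the worst starting vertex also depends on small sets, whose rates can be much higher. The difficulty is to protect all these scales together, since removing a trap at one scale can create traps at others.

**Contributions.** We answer the question affirmatively, with a loss that is logarithmic in the range of rates to be protected (Theorem 1). No expansion assumption is needed. This gives pruning with doubly logarithmic loss in the log-Sobolev constant (Theorem 2). The main tool is a potential that couples one PageRank vector per scale through a common boundary condition.

We also show that an unbounded loss is necessary, and that ours is nearly optimal (Theorem 4). This contrasts with conductance, where all scales can be protected with constant loss. Finally, no method that preserves conductance can give our guarantee: one deletion can force a polynomial loss in either the conductance or the spectral gap (Theorem 5).

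## 2 Related Work

Bagchi et al. [2] pruned faulty networks by repeatedly removing poorly expanding sets. Saranurak and Wang [17] showed that after $k\le\phi m/10$ deletions from a $\phi$-expander, removing volume $8k/\phi$ leaves a $\phi/6$-expander. Later work gave faster trimming [13], parallel trimming [3], and worst-case update bounds [15]. All these guarantees concern conductance. Through Cheeger's inequality they give only the square of the original spectral gap.

Local search has been used to find sets in which every subset keeps a share of its border, for example by Oveis Gharan and Trevisan [16]. Koivu, Lučić and Rajala [11] obtain a related result in metric measure spaces by minimizing perimeter plus removed volume. We follow this pattern with a different potential.

Goel, Montenegro and Tetali [6] bound mixing times by the *spectral profile*, the smallest escape rate at each volume. Hermon and Peres [10] characterize the log-Sobolev constant by escape rates. Kozma [12] determined the precision of the spectral profile bound, and Hermon [9] showed that uniform mixing is sensitive to bounded changes of weights. These works do not ask whether removing vertices can repair a graph. Our lower bound borrows from Kozma the use of pieces of doubly exponentially growing size.

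The analysis uses two classical tools: the ground-state identity (see [5]) and the integration over level sets behind Maz'ya's capacitary inequality [14]. We prove the forms that we need.

## 3 Preliminaries

Let $G=(V,E,w)$ be a connected graph with positive edge weights. Parallel edges and self-loops are allowed, as in the contracted levels of an expander hierarchy [7]. We write $d_v$ for the weighted degree, $D$ for the degree matrix, $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and $\pi(S)=\operatorname{vol}(S)/\operatorname{vol}(V)$. The weight of the edges leaving $S$ is $\operatorname{border}(S)$, and $\Phi(G)$ is the conductance. Put $\nu=\max\{16,\,1/\min_v\pi(v)\}$. An unweighted graph with $m$ edges has $\nu=O(m)$.

For a function $f$ let
$$\mathcal E_G(f)=\sum_{uv\in E}w_{uv}(f_u-f_v)^2,\qquad \|f\|^2=\sum_v d_vf_v^2 .$$
The *escape rate* $\lambda_G(S)$ of a nonempty set $S$ is the minimum of $\mathcal E_G(f)/\|f\|^2$ over nonzero $f$ supported on $S$. It is attained by some $f\ge0$ and is at most $1$.

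The *spectral gap* $\operatorname{gap}(G)$ and the *log-Sobolev constant* $\alpha(G)$ are the largest constants such that, for all $f$,
$$\frac{\mathcal E_G(f)}{\operatorname{vol}(V)}\ge \operatorname{gap}(G)\operatorname{Var}_\pi(f),\qquad \frac{\mathcal E_G(f)}{\operatorname{vol}(V)}\ge\alpha(G)\operatorname{Ent}_\pi(f^2).$$
Let $P_t$ be the kernel of the rate-one continuous-time walk. The *uniform mixing time* $\tau(G)$ is the least $t$ with $|P_t(u,v)/\pi(v)-1|\le e^{-2}$ for all $u,v$.

We use the following known facts, where $S$ ranges over sets with $0<\pi(S)\le1/2$.

* **(F1)** $\operatorname{gap}(G)/2\le\min_S\lambda_G(S)\le\operatorname{gap}(G)$; see [6].
* **(F2)** $\alpha(G)\le\min_S\lambda_G(S)/\ln(1/\pi(S))\le C\alpha(G)$ for an absolute constant $C$ [10]. The first inequality follows from Jensen's inequality.
* **(F3)** $\alpha(G)\le\operatorname{gap}(G)/2$ and $1/\alpha(G)\le\tau(G)\le O(\log\log\nu)/\alpha(G)$ [4].

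For disconnected graphs, $\operatorname{gap}=\alpha=0$ and $\tau=\infty$.

For $A\subseteq V$ and a set $F$ of deleted non-loop edges, $H=(G-F)\{A\}$ is the subgraph of $G-F$ induced by $A$, with self-loops added to restore the degrees $d_v$. Its Laplacian is $L$ and its stationary distribution is $\pi_H$. Let $b_v$ be the weight of the edges that $v\in A$ has lost, either by deletion or because they leave $A$. Every $h\ge0$ supported on $A$ satisfies
$$\mathcal E_G(h)\le\mathcal E_H(h)+\sum_{v\in A}b_vh_v^2. \tag{1}$$

## 4 Trimming using Random Walks

This section states the guarantees and describes the procedure. The proofs are in Appendix A.

We are given $B\subseteq V$ and an online sequence of deletions, and we maintain a shrinking set $A\subseteq B$. At any time, $F$ is the set of edges deleted so far, $H=(G-F)\{A\}$, and
$$k=\operatorname{border}(B)+2w(F).$$
Trimming is the case $F=\emptyset$, and pruning is the case $B=V$.

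**Theorem 1 (Trap-Free Trimming).** *Given $0<\lambda\le\Lambda$, a deterministic polynomial-time algorithm maintains $A$ such that $\operatorname{vol}(B\setminus A)=O(k/\lambda)$ and every $S\subseteq A$ with $\lambda_G(S)\ge\lambda$ satisfies*
$$\lambda_H(S)=\Omega\left(\lambda+\frac{\min\{\lambda_G(S),\Lambda\}}{\log(2\Lambda/\lambda)}\right).$$

The choice $\Lambda=1$ covers all rates above $\lambda$. Mixing needs only a range of ratio $O(\log\nu)$, so the loss becomes doubly logarithmic.

**Theorem 2 (Mixing).** *The algorithm achieves the following, where the bounds on $H$ apply whenever $|A|\ge2$.*

1. *For $B=V$, it removes volume $O(k/\operatorname{gap}(G))$ and ensures $\operatorname{gap}(H)=\Omega(\operatorname{gap}(G))$ together with*
$$\alpha(H)=\Omega\left(\frac{\alpha(G)}{\log\log\nu}\right),\qquad \tau(H)=O\big(\tau(G)(\log\log\nu)^2\big).$$
2. *Suppose $B$ mixes inside $G$ by time $t>0$, meaning that $P_t(v,v)\le\frac32 d_v/\operatorname{vol}(B)$ for all $v\in B$. Then it removes volume $O(kt)$ and ensures $\tau(H)=O(t(\log\log\nu)^2)$.*

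Both theorems follow from a procedure that divides a fixed budget among the scales.

**Theorem 3 (Trimming Procedure).** *Let $\lambda_1,\dots,\lambda_J>0$ and $p_1,\dots,p_J>0$ with $\sum_jp_j\le1$. Algorithm 1 runs in polynomial time and maintains $A$ such that*

1. *$\operatorname{vol}(B\setminus A)\le2100\,k\sum_j1/\lambda_j$;*
2. *for all $j$ and all $S\subseteq A$, if $\lambda_G(S)\ge\lambda_j$, then $\lambda_H(S)>p_j\lambda_j/700$.*

### 4.1 Finding Traps

For conductance there is a simple argument. If a set has lost more than two thirds of its border, then removing it lowers $\sum_vb_v$ by at least a third of that border. This one potential serves all scales.

For escape rates the argument fails, because a trap may be attached by a long, thick path whose removal greatly increases the border. We instead measure the border by how much it can feed into walks of different lengths. Put
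$$\mu_j=\frac{p_j\lambda_j}{700},\qquad \Gamma=\sum_j\frac{p_j}{\mu_j}=700\sum_j\frac1{\lambda_j},\qquad Q_j(f)=\mathcal E_H(f)+\mu_j\|f\|^2 .$$
The potential is
$$\Psi(A)=\min_{x_1,\dots,x_J\in\mathbb R^A}\ \sum_jp_jQ_j(x_j)+\sum_{v\in A}b_v(1-X_v)_+^2,\qquad\text{where } X=\sum_jp_jx_j, \tag{2}$$
and $\Psi(\emptyset)=0$. Up to normalization, the optimal $x_j$ are personalized PageRank vectors [1] of $H$ at time scales $1/\mu_j$. They all have the same seed, which lies on the endpoints of the lost edges.

At the optimum let $Y=1-X$, and define the *boundary layer* at scale $j$ as
$$Z_j=\{v\in A:\ Y_v\le p_jx_j(v)/50\}.$$
We call $A$ *stable* if
$$\mu_j\sum_{v\in Z_j}d_vf_v^2\le\tfrac14Q_j(f)\qquad\text{for all } j \text{ and all } f\in\mathbb R^A. \tag{3}$$
In words, no function that is slow at scale $j$ concentrates on $Z_j$.

> **Algorithm 1: Trimming Procedure**
>
> Set $A\leftarrow B$. Initially and after each deletion, repeat while $A\neq\emptyset$:
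>
> 1. Compute the minimizer of (2) and the layers $Z_j$.
> 2. If $A$ is stable, wait for the next deletion.
> 3. Otherwise take $j$ and $f\ge0$ that violate (3).
> 4. Among the sweep sets $T_s=\{v\in Z_j: f_v/x_j(v)\ge s\}$, find a nonempty $T$ with $\Psi(A\setminus T)\le\Psi(A)-\operatorname{vol}(T)/(3\Gamma)$.
> 5. Set $A\leftarrow A\setminus T$.

## 5 Limits of Trimming

The following bounds hold regardless of running time. The proofs are in Appendix B.

**Theorem 4 (An Unbounded Loss Is Necessary).** *There are weighted graphs $G$ with $\nu\to\infty$, and edge sets $F$ with $w(F)\,\tau(G)=o(\operatorname{vol}(V))$, such that every $A$ with $\operatorname{vol}(A)\ge\operatorname{vol}(V)/2$ satisfies*
$$\frac1{\alpha(H)}=\Omega\left(\frac{\log\log\nu}{\log\log\log\nu}\right)\cdot\tau(G).$$

By (F3), both the log-Sobolev constant and the uniform mixing time deteriorate by this factor. Since Theorem 2 uses $\Lambda/\lambda=\ln\nu$, the loss in Theorem 1 is optimal up to a factor $O(\log\log(\Lambda/\lambda))$.

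**Theorem 5 (Conductance or Speed).** *Let $\ell\ge2$ be an integer and let $\ell^{-2}\le\gamma\le\ell^{-1}$. There are arbitrarily large weighted graphs with $\Phi(G)\ge1/(6\ell)$ and $\operatorname{gap}(G)\ge\gamma/9$ that have the following property. After one edge of weight $1$ is deleted, every $A$ with $\operatorname{vol}(A)>\frac34\operatorname{vol}(V)$ has*
$$\Phi(H)\le\gamma\qquad\text{or}\qquad\operatorname{gap}(H)=O(\ell^{-2}).$$

For $\gamma=\ell^{-3/2}$, one of the two quantities drops by a factor $\Omega(\sqrt\ell)$. A better analysis of flow-based trimming therefore cannot yield Theorem 1.

## 6 Conclusion

Trimming can protect the escape rates of all sets at once. The price is at most linear in the number of scales, and a nearly linear price is necessary.

Several gaps remain. Our bounds for the log-Sobolev constant differ by a factor $\log\log\log\nu$, and those for the mixing time by a further $\log\log\nu$. The lower bounds use weights and self-loops, so a constant loss may be possible for simple graphs. Our algorithm is polynomial rather than near-linear, and we have not evaluated it experimentally. Using it inside a fast decomposition would also call for a good bound on the border of $A$.

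## A Theoretical Analysis of the Trimming Procedure

We show that an unstable set admits a sweep that lowers the potential, and that a stable set contains no traps.

If $A=V$ and $F=\emptyset$, then $H=G$, all layers are empty, and there is nothing to prove. Otherwise every component of $H$ contains a vertex with $b_v>0$, because $G$ is connected. We assume this from now on.

### The Minimizer

**Lemma 1.** *The minimizer of (2) is unique. It satisfies $x_j>0$ and $0\le Y\le1$. With $\sigma_v=b_vY_v$, it also satisfies*
$$(L+\mu_jD)x_j=\sigma,\qquad LY\ge-\sigma .$$

*Proof.* The objective is strictly convex, coercive and differentiable. Its optimality conditions are $(L+\mu_jD)x_j=\sigma$ with $\sigma_v=b_v(1-X_v)_+$.

The vector $\sigma$ cannot vanish on a component of $H$. If it did, then $X=0$ there, and so $\sigma=b\ne0$ there. On each component the inverse of $L+\mu_jD$ is entrywise positive, so $x_j>0$.

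Summing the optimality conditions gives
$$LX=\Big(\sum_jp_j\Big)\sigma-D\sum_jp_j\mu_jx_j<\sigma .$$
Hence $LY\ge-\sigma$. At a maximum $v$ of $X$ we have $(LX)_v\ge0$. Thus $\sigma_v>0$, which forces $X_v<1$. $\square$

For all $z,g\in\mathbb R^A$ we have the ground-state identity
$$Q_j(zg)=\sum_{uv\in E(H)}w_{uv}z_uz_v(g_u-g_v)^2+\sum_vg_v^2z_v\big((L+\mu_jD)z\big)_v , \tag{4}$$
where products are taken entrywise. It follows by summing over the edges the equation
$$(z_ug_u-z_vg_v)^2=z_uz_v(g_u-g_v)^2+(z_u-z_v)(z_ug_u^2-z_vg_v^2).$$
For $z=x=x_j$ it becomes
$$Q_j(xg)=\sum_{uv\in E(H)}w_{uv}x_ux_v(g_u-g_v)^2+\sum_v\sigma_vx_vg_v^2 . \tag{5}$$

### Potential Decrease by a Sweep

**Lemma 2.** *If $j$ and $f\ge0$ violate (3), then the set $T$ required in Step 4 exists.*

*Proof.* Write $x,p,\mu,Q,Z$ for $x_j,p_j,\mu_j,Q_j,Z_j$, and put $\varepsilon=1/50$ and $g=f/x$. For $s>0$ define $\chi_s(a)=\min\{1,(a/s)^3\}$.

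*Raising one vector.* Replace $x$ by $x+\varepsilon x\chi_s(g)$ and leave the other vectors unchanged. Let $X'\ge X$ be the new weighted sum. The last term of (2) does not increase. By Lemma 1, the first term increases by
$$p\Big(2\varepsilon\sum_v\sigma_vx_v\chi_s(g_v)+\varepsilon^2Q\big(x\chi_s(g)\big)\Big).$$
For $u\in T_s$ we have $X'_u=X_u+\varepsilon px_u\ge1$, because $T_s\subseteq Z$.

*Removing the sweep set.* Restrict the new vectors $x_i'$ to $A\setminus T_s$. An edge $uv$ of $H$ with $u\in T_s$ and $v\notin T_s$ becomes a lost edge. Its cost does not increase, since $\sum_ip_i\le1$ and Cauchy–Schwarz give
$$(1-X'_v)_+^2\le(X'_u-X'_v)^2\le\sum_ip_i\big(x_i'(u)-x_i'(v)\big)^2 .$$
All other terms involving $T_s$ disappear. In particular, each $u\in T_s$ saves at least $d_uq_u$, where $q_u=\sum_ip_i\mu_ix_i(u)^2$.

Clearly $q_u\ge p\mu x_u^2$. On $Z$ we have $1-X_u\le\varepsilon X_u$, so Cauchy–Schwarz also gives $q_u\ge X_u^2/\Gamma\ge2/(3\Gamma)$. Averaging these two bounds yields
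$$\Psi(A\setminus T_s)-\Psi(A)+\frac{\operatorname{vol}(T_s)}{3\Gamma}\le p\,\Delta(s),$$
where
$$\Delta(s)=2\varepsilon\sum_v\sigma_vx_v\chi_s(g_v)+\varepsilon^2Q\big(x\chi_s(g)\big)-\frac\mu2\sum_{u\in T_s}d_ux_u^2 .$$

*Averaging over the threshold.* For $a,a'\ge0$,
$$\int_0^\infty\chi_s(a)\,2s\,ds=3a^2,\qquad\int_0^\infty\big(\chi_s(a)-\chi_s(a')\big)^2\,2s\,ds\le\tfrac92(a-a')^2 .$$
The second bound follows from Minkowski's inequality, since for $a>0$
$$\int_0^\infty\big(\partial_a\chi_s(a)\big)^2\,2s\,ds=\int_a^\infty18a^4s^{-5}\,ds=\tfrac92 .$$
Apply these bounds term by term, using (5) and taking $a'=0$ in its last sum. Since $f$ violates (3),
$$\int_0^\infty\Delta(s)\,2s\,ds\le\Big(6\varepsilon+\tfrac92\varepsilon^2\Big)Q(f)-\frac\mu2\sum_{u\in Z}d_uf_u^2<(0.1218-0.125)\,Q(f)<0 .$$
So $\Delta(s)<0$ for some $s$, and this forces $T_s\ne\emptyset$. $\square$

### Stable Sets Contain No Traps

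**Lemma 3.** *If $A$ is stable and $S\subseteq A$ has $\lambda_H(S)\le\mu_j$, then $\lambda_G(S)<\lambda_j$.*

*Proof.* We again drop the index $j$. Take a nonzero $f\ge0$ supported on $S$ with $\mathcal E_H(f)\le\mu\|f\|^2$. Then $Q(f)\le2\mu\|f\|^2$, and stability gives $\sum_{v\in Z}d_vf_v^2\le\|f\|^2/2$.

We damp $f$ on the boundary layer. Put
$$\beta=50/p,\qquad g=f/x,\qquad z=(x-\beta Y)_+,\qquad h=f-zg=\min\{x,\beta Y\}\,g .$$
The function $h$ is nonnegative, is supported on $S$, and equals $f$ outside $Z$. Hence
$$\|h\|^2\ge\|f\|^2/2,\qquad\text{and so}\qquad Q(f)\le4\mu\|h\|^2. \tag{6}$$

If $z_v>0$, then $z\ge x-\beta Y$ holds with equality at $v$. Lemma 1 therefore gives
$$\big((L+\mu D)z\big)_v\le\big((L+\mu D)(x-\beta Y)\big)_v\le(1+\beta)\sigma_v .$$
Since $0\le z\le x$, comparing (4) with (5) shows $Q(zg)\le(1+\beta)Q(f)$. It follows that
$$\mathcal E_H(h)\le2Q(f)+2Q(zg)\le(4+2\beta)Q(f).$$

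For the lost edges we use $\min\{x,\beta Y\}^2\le\beta xY$ and (5):
$$\sum_vb_vh_v^2\le\beta\sum_v\sigma_vx_vg_v^2\le\beta Q(f).$$
Now (1) and (6) give
$$\lambda_G(S)\le\frac{\mathcal E_G(h)}{\|h\|^2}\le4\mu(4+3\beta)\le\frac{616\,\mu}{p}<\lambda_j. \qquad\square$$

### Iterations

*Proof of Theorem 3.* If $f$ violates (3), so does $|f|$. By Lemma 2, every iteration on an unstable set removes a vertex. There are thus at most $|V|$ such iterations in total, and Lemma 3 gives the second claim.

For the first claim, consider $\Psi(A)+\operatorname{vol}(B\setminus A)/(3\Gamma)$.

* Initially it is at most $\operatorname{border}(B)$, as the choice $x_j=0$ shows.
* Step 5 does not increase it.
* Deleting an edge $uv$ of $H$ increases it by at most $2w_{uv}$. To see this, keep the current minimizer and use $0\le Y\le1$.
* Deleting any other edge changes nothing.

Hence $\operatorname{vol}(B\setminus A)\le3\Gamma k$.

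For the running time, assume rational input. By Lemma 1, the minimizer solves the linear system $(L+\mu_jD)x_j=b(1-X)$ for $j=1,\dots,J$. The solution is unique, because these are the optimality conditions of the strictly convex quadratic obtained from (2) by dropping the positive part. Condition (3) asks whether $J$ rational matrices are positive semidefinite. Symmetric Gaussian elimination decides this and otherwise returns a violating vector. Step 4 evaluates $\Psi$ on at most $|V|$ sets. $\square$

*Proof of Theorem 1.* Take $J=\lfloor\log_2(2\Lambda/\lambda)\rfloor$ and $\lambda_j=2^{j-1}\lambda$. Let $p_1=1/2$, and let $p_j=1/(2J)$ for $j\ge2$. The volume bound follows from $\sum_j1/\lambda_j\le2/\lambda$.

Given $S$, apply Theorem 3 with $j=1$ and with the largest $j$ such that $\lambda_j\le\min\{\lambda_G(S),\Lambda\}$. This $\lambda_j$ is at least half of that minimum. $\square$

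*Proof of Theorem 2.* Let $S\subseteq A$ with $0<\pi_H(S)\le1/2$. Note that $\pi(S)\le\operatorname{vol}(S)/\operatorname{vol}(B)\le\pi_H(S)$.

For part 1, use $\lambda=\operatorname{gap}(G)/2$ and $\Lambda=\lambda\ln\nu$. Facts (F1)–(F3) give $\lambda_G(S)\ge\lambda$ and
$$\min\{\lambda_G(S),\Lambda\}\ge\alpha(G)\ln(1/\pi_H(S)).$$
Theorem 1 then yields
$$\lambda_H(S)=\Omega\left(\operatorname{gap}(G)+\frac{\alpha(G)\ln(1/\pi_H(S))}{\log\log\nu}\right).$$
Applying (F1), (F2) and (F3) to $H$ proves the three bounds.

For part 2, let $y=\operatorname{vol}(B)/\operatorname{vol}(S)\ge2$. The time-$t$ kernel of the walk in $G$ killed on leaving $S$ has positive eigenvalues, and the largest is $e^{-t\lambda_G(S)}$. Its trace is at most $\sum_{v\in S}P_t(v,v)\le3/(2y)$. Therefore
$$\lambda_G(S)\ge\frac{\ln(2y/3)}{t}\ge\frac{\ln y}{3t}.$$
Use $\lambda=(\ln2)/(3t)$ and $\Lambda=(\ln\nu)/(3t)$. Theorem 1 and (F2) give $\alpha(H)=\Omega(1/(t\log\log\nu))$, and (F3) finishes the proof. $\square$

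## B Analysis of the Lower Bounds

### B.1 Proof of Theorem 4

The graph is a chain of forests. Each vertex depends on the preceding layer for fast escape, so the first surviving vertex always lies in a trap.

**Construction.** Let $K$ be a large integer, and let $N$ be minimal with $(1+1/K)^N\ge8K$. Then $N=\Theta(K\log K)$. Put $R=2^N$. For $0\le s\le N$ define
$$r_s=\tfrac18(1+1/K)^{N-s},\qquad \rho_s=\begin{cases}1&s=0,\\ r_s/K&s\ge1,\end{cases}\qquad m_s=\frac{4^{-s}}{\rho_s},\qquad n_s=2^{4^sKR}.$$
We have $K\le r_0\le K+1$, and $\rho_s\le\min\{1,r_s/K\}$ for all $s$. For $s\ge1$ we have $\rho_s=r_{s-1}-r_s$ and $\rho_{s-1}\le2\rho_s$, so $m_s\le m_{s-1}/2$.

The layers are $V_{i,s}$ for $0\le i<R$ and $0\le s\le N$, in lexicographic order, followed by a last layer $V_{R,0}$. We call $s$ the *depth*. Layer $V_{i,s}$ has $n_s$ vertices, which share a *mass* of $8^im_s$ equally. There are three kinds of edges.

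* For $s\ge1$, each vertex of $V_{i,s}$ has one parent in $V_{i,s-1}$, and all parents have equally many children. These edges share the weight $8^i/\rho_s$ equally.
* For $i\ge1$, a complete bipartite graph joins $V_{i-1,N}$ to $V_{i,0}$. Its edges share the weight $8^i=8^{i-1}/r_N$ equally.
* The layer $V_{0,0}$ is a clique with edge weights $n_0^{-2}$. These edges form $F$, so $w(F)\le1/2$.

Let $\theta=3\cdot4^N$. The weighted degree of each vertex is at most $\theta$ times its mass, and we add self-loops to reach equality. Below we compute norms with masses in place of degrees. This multiplies all rates by $\theta$ and divides all times by $\theta$.

The total mass lies between $8^R$ and $2\cdot8^R$. So every layer has stationary measure at least $4^{-N}/(2\cdot8^R)\ge16^{-R}$. It follows that $n_N\le\nu\le16^Rn_N$, and hence
$$\log\log\nu=\Theta(K\log K). \tag{7}$$

**Lemma 4.** $\tau(G)\le600KR\,\theta$.

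*Proof.* For a function $f$, let $a_{i,s}$ be its norm on $V_{i,s}$. Let $e_{i,s}$ be its energy on the edges joining that layer to the preceding one, and let $e_{0,0}$ be its energy on the clique.

For $s\ge1$, comparing each vertex with its parent gives
$$a_{i,s}\le\sqrt{m_s/m_{s-1}}\;a_{i,s-1}+\sqrt{m_s\rho_se_{i,s}}\le2^{-1/2}a_{i,s-1}+2^{-s}\sqrt{e_{i,s}} .$$
Since $(1-2^{-1/2})^{-2}<12$, this implies
$$\|f\|^2\le12\sum_i\Big(a_{i,0}^2+\sum_{s\ge1}4^{-s}e_{i,s}\Big). \tag{8}$$

For $0\le q\le N$, call two vertices of a layer $V_{i,s}$ *$q$-equivalent* if they have the same ancestor at depth $\min\{q,s\}$. Let $U_q$ be the space of functions that are constant on these classes. Let $U_{-1}$ be the space of functions that are constant on layers.

In each case the classes are the orbits of a group of automorphisms of $G$. So every $U_q$ is invariant under the walk, and so is $W_q=U_q\cap U_{q-1}^\perp$. The space $U_N$ contains all functions. We bound the eigenvalues on each piece.

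*The space $W_q$ for $q\ge1$.* Its functions vanish at all depths below $q$. By (8), its eigenvalues are at least $4^q/12$.

*The space $W_0$.* Its functions have mean zero on each layer, so $e_{i,0}\ge a_{i,0}^2$. By (8), its eigenvalues are at least $1/12$.

*The space $U_{-1}$.* Shift $f$ so that it vanishes on $V_{R,0}$. The layers from $V_{i,0}$ to $V_{i+1,0}$ have series resistance $8^{-i}r_0$. If $E_i$ is the energy between these two layers, then
$$a_{i,0}\le8^{-1/2}a_{i+1,0}+\sqrt{r_0E_i}.$$
Hence $\sum_ia_{i,0}^2\le3r_0\,\mathcal E_G(f)$, and (8) gives $\|f\|^2\le60K\,\mathcal E_G(f)$. So the nonzero eigenvalues on $U_{-1}$ are at least $1/(60K)$.

For a $\pi$-orthonormal basis of $U_q$, the sum of the squared values at $v$ is the reciprocal of the measure of the class of $v$. This is at most $16^Rn_q$, where $n_{-1}=1$. Expanding in eigenfunctions,
$$\frac{P_{\theta t}(v,v)}{\pi(v)}-1\le16^R\Big(e^{-t/(60K)}+\sum_{q=0}^N2^{4^qKR}e^{-4^qt/12}\Big).$$
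At $t=600KR$ this is below $e^{-2}$. Cauchy–Schwarz in the same expansion bounds the off-diagonal entries. $\square$

**Lemma 5.** *If $\operatorname{vol}(A)\ge\operatorname{vol}(V)/2$, then $\alpha(H)\le1/(K^2R\,\theta\ln2)$.*

*Proof.* Let $V_{i,s}$ be the first layer that meets $A$. If $i=R$, then $H$ has several vertices and only self-loops, so $\alpha(H)=0$.

Otherwise take $v\in A\cap V_{i,s}$. Let $S$ be the intersection of $A$ with the subtree rooted at $v$, which ends in $V_{i,N}$. In $H$, the vertex $v$ has no edge to an earlier layer and no clique edge.

Give the vertices of $S$ at depth $q$ the value $r_q/r_s$, and give all other vertices the value $0$. The energy of this function in $H$ is at most
$$\frac{8^i}{n_sr_s^2}\Big(\sum_{q=s+1}^N\rho_q+r_N\Big)=\frac{8^i}{n_sr_s}.$$
Its squared norm is at least the mass $8^im_s/n_s$ of $v$. Hence
$$\theta\lambda_H(S)\le4^s\rho_s/r_s\le4^s/K.$$
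The mass of $S$ is at most $2\cdot8^i/n_s$, and the mass of $A$ is at least $8^R/2$. So $\pi_H(S)\le1/n_s=2^{-4^sKR}$, and (F2) gives the claim. $\square$

Lemmas 4 and 5 show that $1/\alpha(H)=\Omega(K)\,\tau(G)$, and (7) gives $K=\Omega(\log\log\nu/\log\log\log\nu)$. Finally,
$$\frac{w(F)\,\tau(G)}{\operatorname{vol}(V)}\le\frac{300KR}{8^R}\to0 .$$
This proves Theorem 4. $\square$

### B.2 Proof of Theorem 5

**Construction.** Take a hub $o$ and any number $M$ of paths $o,u_{i,1},\dots,u_{i,\ell},q_i$ with unit edge weights, disjoint except at $o$. Join each $q_i$ to $o$ by an edge of weight $\gamma\ell$. Join each $u_{i,t}$ to $q_{i-1}$ by an edge of weight $\gamma$, where $q_0=o$.

Add self-loops so that each $u_{i,t}$ has degree $3$, each $q_i$ with $i\ge1$ has degree $3\ell$, and $o$ has degree $6\ell M$. The hub carries half of the volume, and $q_1,\dots,q_M$ together carry a quarter.

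**Expansion of $G$.** A set that avoids $o$ cuts a unit edge on each path that it meets, and has volume at most $6\ell$ on that path. Thus $\Phi(G)\ge1/(6\ell)$.

Now let $f(o)=0$. The edges $q_io$ give $\sum_i3\ell f(q_i)^2\le3\mathcal E_G(f)/\gamma$. The inequality
$$f(u_{i,t})^2\le2f(q_{i-1})^2+2\big(f(u_{i,t})-f(q_{i-1})\big)^2$$
gives $\sum_{i,t}3f(u_{i,t})^2\le6\mathcal E_G(f)/\gamma$. Thus $\operatorname{gap}(G)\ge\gamma/9$.

**The deletion.** Delete the unit edge $ou_{1,1}$. A set $A$ with more than three quarters of the volume contains $o$ and some $q_i$ with $i\ge1$. Take the least such $i$.

Suppose path $i$ is not intact in $H$. Its surviving segment that contains $q_i$ has volume between $3\ell$ and $6\ell$, and border at most $3\gamma\ell$. Hence $\Phi(H)\le\gamma$.

Suppose path $i$ is intact. Then $i\ge2$ and $q_{i-1}\notin A$. Let $f(u_{i,t})=\min\{t,\ell+1-t\}$, and let $f$ vanish elsewhere. This function has energy at most $\ell+1$ in $H$ and squared norm $\Omega(\ell^3)$. Its support has at most half the volume of $A$, so (F1) gives $\operatorname{gap}(H)=O(\ell^{-2})$. $\square$
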